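# HOFFMAN'S BOUND UNDER SEMIDEFINITE REFORMULATION: SHARP EXPONENTS AND UNIVERSALITY FOR SUMS OF SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffman's bound for linear inequalities holds with one constant for all right-hand sides. For linear matrix inequalities it can fail, but the failure is sometimes caused only by the way the problem is written. We show that it cannot always be removed by passing to another semidefinite system, of any size, whose right-hand side depends affinely on the data. For sums of squares of degree $2d\ge4$ in $n$ variables, we determine the best uniform bound over all such systems. If $n=1$, the best Hölder exponent is exactly $1/(2d-2)$. If $n\ge2$, no system has a uniform error bound of any kind, or even a solution that depends continuously on the data. We also prove a universality theorem. Take any bounded family of linear matrix inequalities. If $n$ exceeds a quadratic function of its size, then every such system reproduces its solution sets exactly, after a restriction of the right-hand side and a linear map. Consequently, every such system has a fixed right-hand side at which the error bound exponent is at most $2^{-\lfloor n/240\rfloor}$. The last two results persist when exponential and power cones are allowed.

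**Key words.** Hoffman's bound, error bound, semidefinite programming, extended formulation, sum of squares, Fenchel duality

**AMS subject classifications.** 90C22, 90C23, 90C31, 14P10

## 1. Introduction.

Hoffman [11] proved that an approximate solution of a consistent linear system lies near an exact solution, and that the ratio of distance to residual has a bound independent of the right-hand side. Burke and Tseng [3] studied the corresponding inequality

$$\operatorname{dist}(z\mid\{\xi: A\xi-a\in K\})\le\mu\operatorname{dist}(Az-a\mid K)\tag{1}$$

for a closed convex cone $K$, with semidefinite programming as a principal motivation. They obtained a finite constant independent of $a$ when $K$ is polyhedral and when $\operatorname{ran}(A)+K$ is the whole space. In the second case every right-hand side is feasible. This leaves out the semidefinite systems for which feasibility is a real question.

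For a fixed right-hand side much is now known. Sturm [20] showed that, on bounded sets, (1) holds for linear matrix inequalities with the residual raised to the power $2^{-s}$. Here $s$ is the singularity degree, the number of steps of facial reduction [2]. He also gave examples in which this exponent is attained. See [7] for a survey, [21] for matrix completion, [13], [14] for other cones, and [15] for recent semidefinite estimates. These results concern a given system, and their constants depend on $a$.

A bad error bound may, however, be the fault of the formulation. Consider

$$\begin{pmatrix}a_{11}&a_{12}&\xi\\ a_{12}&a_{22}&a_{23}\\ \xi&a_{23}&a_{33}\end{pmatrix}\succeq0 .$$

The data $a_{11}=a_{33}=1$, $a_{22}=t^2$, $a_{12}=t$, $a_{23}=\pm t$ force $\xi=\pm1$ for every $t\neq0$, so no error bound is uniform in $a$. Yet the system is solvable exactly when its two fully specified $2\times2$ principal blocks are positive semidefinite [10]. That equivalent system has no unknowns and satisfies (1) trivially. Similarly, facial reduction restores a linear bound on bounded sets for any one right-hand side. Can every semidefinite system be rewritten, once and for all, so that it has a good error bound for all right-hand sides?

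In this paper we show that the answer is no, for the problem of recognizing sums of squares of degree $2d\ge4$ in $n$ variables. We allow any semidefinite system, of any size, in which the polynomial enters affinely through the right-hand side. It must accept all sums of squares, and it may accept only polynomials that are nonnegative on some fixed open set. We call such a system a *formulation*. There are three main results.

1. For $n\ge2$, no formulation has an error bound that is uniform in the right-hand side, with any modulus (§3). The smallest case is a $6\times6$ linear matrix inequality in six unknowns.
2. For $n=1$, the best uniform Hölder exponent over all formulations is $1/(2d-2)$, and the usual Gram matrix formulation attains it (§4).
3. Every formulation reproduces the solution sets of every bounded family of linear matrix inequalities whose size is at most a constant times $\sqrt n$. In particular, reformulation cannot avoid exponentially small exponents, even if the constant may depend on the right-hand side (§5).

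In §6 we extend the third result to systems that also contain exponential cones, power cones, or other tame cones of dimension at most four.

The closest earlier work comes from real algebraic geometry. Delzell [5] showed that a representation of nonnegative ternary quartics as sums of squares of quadratic forms must be discontinuous at $(x_1^2+x_2^2)^2$. This is the first result above for the Gram formulation. Scheiderer [19] proved that certain convex cones have no semidefinite representation, by passing to local sums of squares and their lowest order terms. Fawzi [8] gave an elementary version of that argument, based on the factorization theorem of [9]. Averkov [1] determined the least possible block size in semidefinite representations of sums of squares. The results of [1], [8], [19] concern the existence and size of representations, whereas ours concern their solution sets.

Our analysis has two ingredients. The first is the localization method of [19], [8]. Fenchel duality yields a smooth matrix function $V$ such that each slack matrix $S$ for a polynomial $f$ gives a local square root $V(x)S^{1/2}$ of $f$. The second is that inner products of the Taylor coefficients of this square root are *linear* in $S$. Thus every formulation carries linear functionals whose values we can control by placing the zeros of $f$. We use these functionals to bound distances between solution sets from below and to recover the solutions of other problems.

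We write $\mathbf S^N$ for the real symmetric matrices of order $N$ and $\mathbf S^N_+$ for the positive semidefinite ones. Matrices carry the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\operatorname{dist}(z\mid C)$ for the distance from $z$ to $C$, and $\operatorname{ri}C$ for the relative interior. The space $\mathcal P_{n,2d}$ of real polynomials of degree at most $2d$ in $n$ variables carries any fixed norm, and $\Sigma_{n,2d}\subset\mathcal P_{n,2d}$ is the cone of sums of squares. For a symmetric matrix $Q$ indexed by monomials, put $\mathcal G(Q)=\sum Q_{\alpha\beta}x^{\alpha+\beta}$. A *Gram matrix* of $f$ is a matrix $Q\succeq0$ with $\mathcal G(Q)=f$, and $\operatorname{Gram}(f)$ is the set of these matrices.

## 2. A local square root via Fenchel duality.

Let $X$ be a real normed linear space, let $A:X\to\mathbf S^N$ be continuous and linear, and let $a:\mathcal P_{n,2d}\to\mathbf S^N$ be affine. Define the solution set, the set of slack matrices, and the residual by

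$$Z(f)=\{\xi\in X: A\xi-a(f)\succeq0\},\qquad \mathcal S(f)=AZ(f)-a(f),$$

$$r(z,f)=\operatorname{dist}(Az-a(f)\mid\mathbf S^N_+).$$

We call $(A,a)$ a *formulation* of $\Sigma_{n,2d}$ if the following two conditions hold.

(i) $Z(f)\ne\emptyset$ for every $f\in\Sigma_{n,2d}$.

(ii) There is a nonempty open set $\Omega\subset\mathbf R^n$ such that $f\ge0$ on $\Omega$ whenever $Z(f)\neq\emptyset$.

Linear equations, linear inequalities, second-order cones, and multiple semidefinite blocks can all be written in this form. Every exact semidefinite representation of $\Sigma_{n,2d}$ is a formulation. So is every fixed level, of degree at least $2d$, of the sum of squares hierarchy [12] for a set with nonempty interior.

The *Gram formulation* uses matrices indexed by the monomials of degree at most $d$. It takes $X=\ker\mathcal G$, the inclusion map for $A$, and a linear right inverse of $\mathcal G$ for $-a$. Thus $\mathcal S(f)=\operatorname{Gram}(f)$.

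A formulation has a *uniform error bound with exponent* $\theta\in(0,1]$ if for every $R$ there is a $\mu$ such that

$$\operatorname{dist}(z\mid Z(f))\le\mu\, r(z,f)^\theta\tag{2}$$

whenever $\|z\|\le R$, $f\in\Sigma_{n,2d}$, and $\|f\|\le R$. If this is required for one fixed $f$ only, we speak of an *error bound at $f$*. Even for $\theta=1$, these requirements are weaker than (1). When $d=1$, the Gram formulation has $X=\{0\}$ and (2) is trivial, so we assume from now on that $d\ge2$. We shall often use the estimate

$$r(z,f)\le\|a(f)-a(g)\|=O(\|f-g\|)\qquad\text{for } z\in Z(g).\tag{3}$$

We need two standard facts on semialgebraic sets [6, Chaps. 6 and 7].

(F1) Let a set-valued map with semialgebraic graph have nonempty values on a semialgebraic open set. For each $k$, it has a semialgebraic selection that is $C^k$ outside a closed semialgebraic set with empty interior.

(F2) Let $B\subset\mathbf R^M$ be semialgebraic with empty interior. For a dense set of directions $p$, every line parallel to $p$ meets $B$ in a finite set.

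The next lemma is the localization step of [19], [8], adapted to our setting.

LEMMA 1. *For every formulation there are an open ball $O\subset\Omega$ and a $C^{2d+1}$ map $V:O\to\mathbf S^N$ such that*

$$f(x)=\|V(x)S^{1/2}\|^2\qquad\text{for all } x\in O,\ f\in\mathcal P_{n,2d},\ S\in\mathcal S(f).\tag{4}$$

*Proof.* Let $E$ be the affine set of pairs $(f,S)$ with $S+a(f)\in\operatorname{ran}(A)$. Let $F$ be the smallest face of $\mathbf S^N_+$ containing all the sets $\mathcal S(f)$. Their union is convex, so it meets $\operatorname{ri}F$. Hence $E$ meets the relative interior of the cone $\mathcal P_{n,2d}\times F$.

Fix $x\in\Omega$. The linear function $(f,S)\mapsto f(x)$ has minimum zero on $E\cap(\mathcal P_{n,2d}\times F)$: it is nonnegative by (ii), and $f=0$ is feasible by (i). Fenchel's duality theorem [18, Thm. 31.4] gives a matrix $W$, nonnegative as a functional on $F$, with

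$$\sup_{(f,S)\in E}\{\langle W,S\rangle-f(x)\}=0 .$$

An affine function that is bounded above on $E$ is constant there. Thus $f(x)=\langle W,S\rangle$ on $E$.

We have $F=\{S\succeq0:S=\Pi S\Pi\}$ for an orthogonal projector $\Pi$. The matrix $\Pi W\Pi$ is positive semidefinite and defines the same functional on $F$ as $W$. Hence $V=(\Pi W\Pi)^{1/2}$ satisfies (4) at $x$. The set of pairs $(x,V)$ satisfying (4) is semialgebraic, so (F1), applied on a ball in $\Omega$, completes the proof. □

An invertible affine change of the variables $x$ takes formulations to formulations and preserves error bounds. We may therefore assume that $O$ is centered at the origin. For $S\in\mathcal S(f)$, put $G(x)=V(x)S^{1/2}$. Let $V_\alpha$ and $G_\alpha=V_\alpha S^{1/2}$ be the coefficients of $x^\alpha$ in the Taylor expansions at the origin. Then

$$\langle G_\alpha,G_\beta\rangle=\operatorname{tr}(V_\alpha SV_\beta)\tag{5}$$

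is a linear function of $S$ that does not depend on $f$. Moreover, the Taylor remainders of $G$ are uniform when $S$ ranges over a bounded set.

## 3. Uniform bounds: Multivariate case.

We now show that for $n\geq 2$ the solution sets of every formulation jump.

THEOREM 2. *Let $n\ge2$ and $d\ge2$. For every formulation of $\Sigma_{n,2d}$ there are $\delta>0$ and polynomials $f_t,g_t\in\Sigma_{n,4}$, depending polynomially on $t$ and with $f_0=g_0$, such that for each $z\in X$*

$$\max\{\operatorname{dist}(z\mid Z(f_t)),\ \operatorname{dist}(z\mid Z(g_t))\}\ge\delta\tag{6}$$

*for all sufficiently small $t>0$. Consequently, the following hold.*

(a) *No selection of $Z$ on $\Sigma_{n,2d}$ is continuous at $f_0$.*

(b) *If $z\in Z(f_0)$ and $\varphi(s)\to0$ as $s\to0$, then the bound $\operatorname{dist}(z\mid Z(f))\le\varphi(r(z,f))$ fails for some $f\in\Sigma_{n,2d}$ arbitrarily close to $f_0$.*

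*Proof.* Put $\zeta=x_1+ix_2$ and

$$f_t=(|\zeta|^2-t^2)^2,\qquad g_t=|\zeta^2-t\bar\zeta|^2 .$$

Both are sums of squares of real quadratics. We evaluate them in the plane $x_3=\dots=x_n=0$. Both vanish at the three points $\zeta=t\omega^j$, where $\omega=e^{2\pi i/3}$. At the origin, $f_t(0)=t^4$ and $g_t(0)=0$.

Let $H$ be the average of the Taylor coefficients of $x_1^2$ and $x_2^2$ in $G$. By (5), $\lambda(S)=\|H\|^2$ is a linear functional of $S$. Over the three points, the monomials $x_1$, $x_2$, $x_1x_2$ have mean zero, while $x_1^2$ and $x_2^2$ have mean $t^2/2$. Hence, uniformly for bounded $S$,

$$\frac13\sum_{j=0}^2G(t\omega^j)=G(0)+t^2H+O(t^3).$$

If $S$ lies in $\mathcal S(f_t)$ or $\mathcal S(g_t)$, the left side is zero by (4). Also by (4), $\|G(0)\|$ equals $t^2$ in the first case and $0$ in the second. Therefore, for bounded $S$,

$$\lambda(S)=1+O(t)\ \text{ on }\mathcal S(f_t),\qquad \lambda(S)=O(t^2)\ \text{ on }\mathcal S(g_t).\tag{7}$$

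Choose $\delta>0$ with $2\delta\|A\|\|\lambda\|<1$. Suppose that both distances in (6) are less than $\delta$. Then there are $S\in\mathcal S(f_t)$ and $S'\in\mathcal S(g_t)$, bounded independently of $t$, with $\|S-S'\|\le2\delta\|A\|+O(t)$. This contradicts (7) for small $t$ and proves (6).

Part (a) follows by taking for $z$ the value of the selection at $f_0$. Part (b) follows because, by (3), both $r(z,f_t)$ and $r(z,g_t)$ tend to zero. □

*Remarks.*

1. For $n=d=2$, the Gram formulation is an inclusion $A\xi-a\in\mathbf S^6_+$ with $\xi\in\mathbf R^6$. Theorem 2 applies to every semidefinite system whose right-hand side is an affine function of $a$ and which is solvable for the same $a$.

2. The proof is unchanged if $t^6q$ is added to $f_t$ and $g_t$, where $q$ is interior to $\Sigma_{n,2d}$. Thus the failure occurs even along interior points of the cone.

## 4. Uniform bounds: Univariate case.

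For $n=1$, the cone $\Sigma_{1,2d}$ consists of all nonnegative polynomials. It is linearly isomorphic to the cone of nonnegative trigonometric polynomials of degree at most $d$, which arises in spectral estimation. Here a uniform bound does hold. To find its exponent, we parametrize Gram matrices by the roots of the polynomial, using a real version of Potapov's factorization [17].

LEMMA 3. *Let $P$ be a polynomial with coefficients in a Euclidean space of even dimension, and suppose that*

$$\|P(x)\|^2=\prod_{j=1}^d\big((x-u_j)^2+v_j^2\big),\qquad u_j\in\mathbf R,\ v_j\ge0 .$$

*Then there are skew-symmetric orthogonal matrices $J_1,\dots,J_d$ and a unit vector $e$ such that*

$$P(x)=\big((x-u_1)I+v_1J_1\big)\cdots\big((x-u_d)I+v_dJ_d\big)e.\tag{8}$$

*Conversely, every polynomial of the form* (8) *has the stated norm.*

*Proof.* Let $J$ be skew-symmetric and orthogonal. Put $L_\pm=(x-u_1)I\pm v_1J$ and $q=(x-u_1)^2+v_1^2$. Then $L_+^TL_+=L_+L_-=qI$. This gives the converse.

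If $v_1=0$, then $P(u_1)=0$, so $P=L_+P_1$ for a polynomial $P_1$ and any $J$. If $v_1>0$, write $P(u_1+iv_1)=w+iw'$ with $w,w'$ real. Since $P^TP$ vanishes at this point, $\|w\|=\|w'\|$ and $w\perp w'$. The dimension is even, so we may choose $J$ with $Jw=-w'$ and $Jw'=w$. Then $L_-P$ vanishes at $u_1\pm iv_1$, so $L_-P=qP_1$ for a real polynomial $P_1$. Multiplying by $L_+$ gives $P=L_+P_1$.

In both cases $\|P\|^2=q\|P_1\|^2$, and induction on $d$ completes the proof. □

Call a polynomial in $\Sigma_{1,2d}$ *normalized* if it is monic of degree $2d$ and its roots sum to zero. Its roots form $d$ pairs $u_j\pm iv_j$ with $v_j\ge0$. We use the following theorem of Ostrowski [16, App. A]: if $p$ and $q$ are monic complex polynomials of degree $l$ in a bounded set, then their roots can be matched so that corresponding roots differ by $O(\|p-q\|^{1/l})$.

LEMMA 4. *Let $d\ge2$ and $\theta=1/(2d-2)$. Let $f$ and $g$ be normalized polynomials in a bounded set, and let $\rho>0$ be the largest modulus of a root of $fg$. Then their root pairs $u_j\pm iv_j$ and $u_j'\pm iv_j'$ can be ordered so that*

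$$\max_j\big(|u_j-u_j'|+|v_j-v_j'|\big)\le C\rho^{1-2d\theta}\|f-g\|^\theta,$$

*where $C$ depends only on $d$ and the bounded set.*

*Proof.* The polynomials $\rho^{-2d}f(\rho x)$ and $\rho^{-2d}g(\rho x)$ differ by $O(\rho^{-2d}\|f-g\|)$. It therefore suffices to treat $\rho=1$. By compactness, we need only consider $f$ and $g$ near a fixed normalized polynomial $f_*$ that has a root of modulus one.

The roots of $f_*$ sum to zero, so they are not all equal. A real root has even multiplicity, and a nonreal root has multiplicity at most $d$. Hence every multiplicity is at most $2d-2$.

Monic polynomials near $f_*$ split into monic factors, one for each distinct root of $f_*$. These factors are coprime, so they depend smoothly on the polynomial by the inverse function theorem. Ostrowski's theorem, applied to each factor, matches the $2d$ roots of $f$ with those of $g$ to within $O(\|f-g\|^\theta)$.

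This matching defines a 2-regular bipartite multigraph between the root pairs of $f$ and those of $g$. Such a graph has a perfect matching. Since the map $u+iv\mapsto(u,|v|)$ does not increase distances, this matching gives the required ordering. □

THEOREM 5. *Let $d\ge2$ and $\theta=1/(2d-2)$.*

(a) *For the Gram formulation of $\Sigma_{1,2d}$ there is a constant $\mu$ such that, for all $z\in X$ and all $f\in\Sigma_{1,2d}$,*

$$\operatorname{dist}(z\mid Z(f))\le\mu\big(r(z,f)+\|f\|^{1-\theta}r(z,f)^\theta\big).$$

(b) *No formulation of $\Sigma_{1,2d}$ has a uniform error bound with exponent greater than $\theta$.*

*Proof.* (a) We first show that, for $f,g\in\Sigma_{1,2d}$ and $Q\in\operatorname{Gram}(g)$,

$$\operatorname{dist}(Q\mid\operatorname{Gram}(f))\le C\|f-g\|^\theta(\|f\|+\|g\|)^{1-\theta}.\tag{9}$$

The map $\mathcal G$ vanishes on no nonzero positive semidefinite matrix, so Gram matrices of bounded polynomials are bounded. By homogeneity and compactness, it suffices to prove (9) for $f$ and $g$ near a fixed $f_*\ne0$.

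Choose $c$ with $f_*(c)>0$. The substitution $f\mapsto x^{2d}f(c+1/x)$ acts on Gram matrices by an invertible congruence, so we may assume that $f_*$ has degree $2d$. Next, divide each of $f$ and $g$ by its leading coefficient and translate it so that its roots sum to zero. These operations depend smoothly on the polynomial and act smoothly on Gram matrices. They change the estimate only by a constant factor and a term $O(\|f-g\|)$. Thus we may assume that $f$ and $g$ are normalized and distinct.

Write $Q_{il}=\langle P_i,P_l\rangle$ with $P_0,\dots,P_d\in\mathbf R^{2d+2}$, and factor $P(x)=\sum_iP_ix^i$ as in (8). Keep $e$ and the matrices $J_j$, and replace the root pairs of $g$ by those of $f$, ordered as in Lemma 4. By Lemma 3, the coefficients of the new polynomial give a matrix $Q'\in\operatorname{Gram}(f)$.

Normalization gives $Q_{dd}=Q'_{dd}=1$ and $Q_{d,d-1}=Q'_{d,d-1}=0$. For $i+l\le 2d-2$, the entry $Q_{il}$ is a homogeneous polynomial of degree $2d-i-l\ge2$ in the numbers $u_j,v_j$, with coefficients bounded in terms of $d$. Its gradient is $O(\rho)$ in the relevant region. Hence

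$$\|Q-Q'\|\le C'\rho^{2-2d\theta}\|f-g\|^\theta .$$

Since $2d\theta=d/(d-1)\le2$ and $\rho$ is bounded, (9) follows.

Now let $Q$ be the positive semidefinite matrix nearest to $Az-a(f)$, and put $g=\mathcal G(Q)$. Then $\|f-g\|=O(r(z,f))$. Part (a) follows from (9) and the triangle inequality.

(b) Suppose that a formulation has a uniform error bound with exponent $\eta$. Taking $z=0$ in (2) shows that bounded polynomials in $\Sigma_{1,2d}$ have bounded solutions. All solutions below are chosen bounded independently of $t$.

Put $k=d-1$ and $\lambda(S)=\langle G_{k-1},G_{k+1}\rangle$, which is linear by (5). For small $t\ne0$ and $\sigma=\pm1$, let

$$p_{t,\sigma}=x^{k-1}(x-\sigma t)(1+\sigma x)=x^{k-1}(\alpha+\beta x+\gamma x^2),$$

where $\alpha=-\sigma t$, $\beta=1-t$, and $\gamma=\sigma$. We claim that

$$\lambda(S)=-t+O(t^2)\qquad\text{for bounded }S\in\mathcal S(p_{t,\sigma}^2).\tag{10}$$

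Comparing Taylor expansions in (4) gives $G_j=0$ for $j<k-1$, and

$$\|G_{k-1}\|^2=\alpha^2,\qquad\langle G_{k-1},G_k\rangle=\alpha\beta .$$

At $\tau=\sigma t$ we have $G(\tau)=0$, so $G_{k-1}+\tau G_k+\tau^2G_{k+1}=O(|t|^3)$. Taking the inner product with $G_{k-1}$, whose norm is $|t|$, we obtain

$$\alpha^2+\tau\alpha\beta+\tau^2\lambda(S)=O(t^4).$$

Since $\alpha+\tau\beta+\tau^2\gamma=0$, it follows that $\lambda(S)=\alpha\gamma+O(t^2)$. This is (10).

For small $t$, the polynomials

$$q_t=2(x^{2k}+t^{2k}-t^2x^{2k-2}),\qquad g_t=\tfrac23x^{2k}(2-4t+t^2+x^2)$$

are nonnegative, and direct expansion gives

$$\tfrac13\big(p_{t,1}^2+p_{t,-1}^2+q_t\big)=g_t+\tfrac23t^{2k}.\tag{11}$$

Let $z_t$ be the average of bounded solutions for $p_{t,1}^2$, $p_{t,-1}^2$, and $q_t$. It is a solution for the polynomial (11). Let $S_t$ be its slack matrix. Since $q_t=q_{-t}$, we may use the same third solution for $t$ and $-t$. Then (10) gives

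$$\lambda(S_t)-\lambda(S_{-t})=-\tfrac43t+O(t^2).\tag{12}$$

On the other hand, $g_t$ is divisible by $x^{2k}$. Hence $G_{k-1}=0$, and so $\lambda=0$, on $\mathcal S(g_t)$. By (3) and (11), $r(z_t,g_t)=O(t^{2k})$. The assumed error bound now gives $\lambda(S_{\pm t})=O(|t|^{2k\eta})$. Comparison with (12) shows that $2k\eta\le1$. □

## 5. Universality.

In this section we show that every formulation contains the solution sets of other semidefinite problems. The argument passes through matrix completion.

A *partial matrix* is a symmetric array with unit diagonal in which some off-diagonal entries are unspecified. A *completion* is a positive semidefinite matrix that agrees with the specified entries. A *bounded family of size $q$* is a family of sets

$$U(b)=\{u\in\mathbf R^k: M(u,b)\succeq0\},\qquad b\in\mathbf R^p,$$

where $M$ is an affine map into $\mathbf S^m$, the set $\{(u,b):M(u,b)\succeq0\}$ is bounded, and $q=m+k$.

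LEMMA 6. *For every bounded family of size $q$ there is a partial matrix of order at most $2q(q+1)$, with a fixed pattern and with specified entries affine in $b$, whose set of completions is mapped onto $U(b)$ by a linear map independent of $b$.*

*Proof.* Rescale $u$ and $M$ so that $|u_l|\le1$ and $M(u,b)\preceq I$ whenever $M(u,b)\succeq0$. Put

$$Y(u,b)=\operatorname{diag}(I-M(u,b),u_1,\dots,u_k).$$

Then $u\in U(b)$ if and only if $\|Y(u,b)\|_{\rm op}\le1$.

Write $M(u,b)=M(0,b)+\sum_lu_lM^l$. A matrix $Y\in\mathbf R^{q\times q}$ equals $Y(u,b)$ for some $u$ exactly when two conditions hold. First, $e_i^TYe_j=0$ whenever $i\ne j$ and $\max\{i,j\}>m$. Second, for $i,j\le m$,

$$\Big(e_i+\sum_lM^l_{ij}e_{m+l}\Big)^TY\Big(e_j+\sum_le_{m+l}\Big)=(I-M(0,b))_{ij}.$$

After scaling, these are at most $q^2$ equations $w_\nu^TYw'_\nu=\beta_\nu(b)$, with unit vectors $w_\nu,w_\nu'$ and affine functions $\beta_\nu$.

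Let $J$ have columns $e_1,\dots,e_q$ followed by the $w_\nu$, and define $J'$ in the same way from the $w'_\nu$. The positive semidefinite matrices with diagonal blocks $J^TJ$ and $J'^TJ'$ are exactly

$$\begin{pmatrix}J^TJ&J^TYJ'\\ J'^TY^TJ&J'^TJ'\end{pmatrix},\qquad\|Y\|_{\rm op}\le1 .$$

Indeed, represent such a matrix by inner products of vectors. The first $q$ vectors of each block are orthonormal, the remaining ones are the prescribed combinations of these, and $Y$ is the matrix of inner products between the two orthonormal systems.

Specify the two diagonal blocks, and specify the entry indexed by $w_\nu$ and $w_\nu'$ to be $\beta_\nu(b)$. The completions then correspond to the points $u\in U(b)$, and each $u_l=Y_{m+l,m+l}$ is an entry of the completion. □

Now fix a formulation of $\Sigma_{n,2d}$ with $n\ge2s$. We use only the first $2s$ variables, written $x_1,\dots,x_s,y_1,\dots,y_s$, and restrict (4) to the corresponding subspace. We identify quadratic forms with their coefficient vectors and call a form *bilinear* if it is a combination of the monomials $x_iy_j$. By (5),

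$$\Phi(S)=\big(\langle G_\alpha,G_\beta\rangle\big)_{|\alpha|=|\beta|=2}$$

defines a linear map. Part (a) of the next lemma is the lowest order term argument of [19]. Part (b) is a partial converse that also controls the size of the solutions.

LEMMA 7.

(a) *If $h$ is a quartic form and $S\in\mathcal S(h)$, then $\Phi(S)\in\operatorname{Gram}(h)$.*

(b) *Let $p_*$ be a nondegenerate bilinear form. After a suitable linear change of variables, the following holds. For all $c,\varepsilon>0$ there is an $R$ such that every matrix $Q$ whose range consists of bilinear forms, and which satisfies*

$$Q\succeq\varepsilon^2p_*p_*^T,\qquad\|Q\|\le c,$$

*equals $\Phi(S)$ for some $S\in\mathcal S(\mathcal G(Q))$ with $\|S\|\le R$.*

*Proof.* (a) Since $\|G\|^2=h$ vanishes to order four, the Taylor coefficients of $G$ of orders zero and one vanish. Comparing terms of order four gives $h=\mathcal G(\Phi(S))$. Clearly $\Phi(S)\succeq0$.

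(b) By (F1), we can select $\sigma(p)\in\mathcal S(p^2)$ for all quadratic forms $p$, continuously outside a closed semialgebraic set $B$ with empty interior. The forms obtained from $p_*$ by linear changes of variables fill an open set. By (F2), we may therefore choose coordinates in which every line parallel to $p_*$ meets $B$ in a finite set. We define $\Phi$ in these coordinates.

If $p$ is bilinear, then $pp^T$ is the only Gram matrix of $p^2$. To see this, let $p^2=\sum q_i^2$. Each $q_i$ satisfies $|q_i|\le|p|$, so it vanishes when $x=0$ or $y=0$ and is bilinear. For each $x$, the linear form $q_i(x,\cdot)$ is a multiple of $p(x,\cdot)$. Thus $p(x,\cdot)\mapsto q_i(x,\cdot)$ is a well-defined linear map for which every nonzero vector is an eigenvector. Hence $q_i$ is a constant multiple of $p$. By (a), it follows that

$$\Phi(\sigma(p))=pp^T\qquad\text{for every bilinear }p.\tag{13}$$

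Let $\mathcal Q_R$ be the set of matrices $Q$ that equal $\Phi(S)$ for some $S\in\mathcal S(\mathcal G(Q))$ with $\|S\|\le R$. This set is convex. Every $Q$ in the statement is an average of matrices $ww^T+\varepsilon^2p_*p_*^T$, with $w$ in a fixed compact set of bilinear forms. It suffices to place these matrices in one set $\mathcal Q_R$.

Given $w$, choose $\tau\in(0,\varepsilon)$ such that neither of the forms $p_\pm=\sqrt{3/2}\,(w\pm\tau p_*)$ lies in $B$. Then

$$ww^T+\varepsilon^2p_*p_*^T=\tfrac13\big(p_+p_+^T+p_-p_-^T+3(\varepsilon^2-\tau^2)p_*p_*^T\big).$$

The same $\tau$ works in a neighborhood of $w$, on which $\sigma(p_\pm)$ stays bounded. By compactness and (13), the first two matrices on the right lie in $\mathcal Q_R$ for an $R$ independent of $w$. The third is a convex combination of $0$ and $3\varepsilon^2p_*p_*^T$, and both of these lie in $\mathcal Q_R$ for large $R$ by (13). □

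THEOREM 8. *Let $d\ge2$, and suppose that one of the following holds.*

(a) *$U(b)$ is the set of completions of a partial matrix of order $s_0$, with a fixed pattern and with specified entries affine in $b$, and $n\ge4s_0$.*

(b) *$U$ is a bounded family of size $q$, and $n\ge8q(q+1)$.*

*Then, for every formulation of $\Sigma_{n,2d}$, there are an affine map $b\mapsto f_b\in\mathcal P_{n,4}$, a linear map $\Psi$, and a number $R$ such that, for every $b$,*

$$U(b)=\Psi(\mathcal S(f_b))=\Psi(\{S\in\mathcal S(f_b):\|S\|\le R\}).\tag{14}$$

*Moreover, $f_b$ is a sum of squares whenever $U(b)\ne\emptyset$.*

*Proof.* By Lemma 6 it suffices to treat (a). Add $s_0$ new indices, with unit diagonal entries and all other new entries unspecified. Completions of the enlarged matrix restrict onto the completions of the original one. Put $s=2s_0$, and let the permutation $\pi$ exchange each old index with a new one. Every entry $(i,\pi(i))$ is unspecified. Choose coordinates as in Lemma 7(b) for $p_*=\sum_ix_iy_{\pi(i)}$.

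Let $c_{ij}(b)$ denote the specified entries, including the diagonal ones. Summing over ordered pairs, define a biquadratic form of the type used by Choi [4]:

$$f_b=\sum_{(i,j)\text{ specified}}c_{ij}(b)\,x_iy_ix_jy_j+2\sum_{(i,j)\text{ unspecified}}x_i^2y_j^2 .$$

Let $\Psi(S)$ be the principal submatrix of $\Phi(S)$ indexed by the monomials $x_iy_i$ with $i\le s_0$.

Suppose that $S\in\mathcal S(f_b)$. By Lemma 7(a), $\Phi(S)$ is a Gram matrix of $f_b$. Since $f_b$ vanishes when $x=0$ or $y=0$, only bilinear monomials occur in it. Thus $\Phi(S)$ consists of the inner products of vectors $v_{ij}$ with

$$f_b=\Big\|\sum_{i,j}v_{ij}x_iy_j\Big\|^2 .$$

The coefficient of $x_i^2y_j^2$ is $\|v_{ij}\|^2$. Hence $\|v_{ii}\|=1$, and $v_{ij}=0$ for each specified pair with $i\ne j$. For such a pair, the coefficient of $x_iy_ix_jy_j$ gives

$$c_{ij}(b)=\langle v_{ii},v_{jj}\rangle+\langle v_{ij},v_{ji}\rangle=\langle v_{ii},v_{jj}\rangle .$$

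Therefore $\Psi(S)\in U(b)$.

Conversely, let $C$ be a completion of the enlarged matrix. Then

$$f_b=\sum_{i,j}C_{ij}(x_iy_i)(x_jy_j)+\sum_{\substack{i<j\\ \text{unspecified}}}\Big(2(x_iy_j)^2+2(x_jy_i)^2-2C_{ij}(x_iy_j)(x_jy_i)\Big).$$

This identity defines a block diagonal matrix $Q$ with $\mathcal G(Q)=f_b$. One block is $C$. The other nonzero blocks have order two and eigenvalues $2\pm C_{ij}\ge1$. Hence $Q$ is a Gram matrix of $f_b$, is bounded independently of $b$ and $C$, and satisfies $Q\succeq s^{-1}p_*p_*^T$. Lemma 7(b) gives $S\in\mathcal S(f_b)$ with $\|S\|\le R$ and $\Phi(S)=Q$. Then $\Psi(S)$ is the restriction of $C$ to the old indices, which proves (14). □

We now apply Theorem 8 to repeated squaring, the mechanism behind the examples in [20].

THEOREM 9. *Let $d\ge2$, $l\ge1$, and $n\ge240\,l$. For every formulation of $\Sigma_{n,2d}$ there is a polynomial $f\in\Sigma_{n,4}$ at which no error bound holds with exponent greater than $2^{-l}$.*

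*Proof.* The set $\{(u,u'):u^2\le u'\le1\}$ is bounded and is defined by a linear matrix inequality of order three. The construction in Lemma 6, with $q=5$ and no rescaling of the variables, represents it by a partial matrix of order at most $60$. There $u$ and $u'$ are the off-diagonal entries of two disjoint principal submatrices of order two.

Take $l$ copies of this partial matrix. Identify the second of these submatrices in each copy with the first in the next copy, and leave all other entries between different copies unspecified. Finally, specify the last $u'$ to be $b$. The resulting partial matrix has order at most $60\,l$.

Two positive semidefinite matrices that agree on their common principal submatrix have a common positive semidefinite extension [10]. Hence the completions realize exactly the chains

$$u_0^2\le u_1,\quad u_1^2\le u_2,\quad\dots,\quad u_{l-1}^2\le u_l=b,\qquad u_1,\dots,u_l\le1 .$$

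For $0\le b\le1$, the entry $u_0$ therefore ranges over the interval $|u_0|\le b^{2^{-l}}$.

Apply Theorem 8(a), and let $\lambda(S)$ be the entry $u_0$ of $\Psi(S)$. Then $\lambda=0$ on $\mathcal S(f_0)$, and there are bounded matrices $S_b\in\mathcal S(f_b)$ with $\lambda(S_b)=b^{2^{-l}}$. Since $A$ has finite rank, these are the slack matrices of bounded points $z_b\in Z(f_b)$. By (3), $r(z_b,f_0)=O(b)$. An error bound at $f_0$ with exponent $\theta$ would give $b^{2^{-l}}=O(b^\theta)$ as $b\downarrow0$. Thus $\theta\le2^{-l}$. □

*Remarks.*

1. By Sturm's bound, quoted in §1, every formulation has singularity degree at least $\lfloor n/240\rfloor$ at some right-hand side. We have not tried to optimize the constant.

2. Some restriction on the dependence of the system on $f$ is necessary. If arbitrary continuous dependence were allowed, the scalar inequality $-\operatorname{dist}(f\mid\Sigma_{n,2d})\ge0$ would describe the cone without any unknowns. Our results also say nothing about inner approximations that reject some sums of squares.

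## 6. Extension to other cones.

Conic models often combine semidefinite blocks with exponential and power cones. These cones have dimension three and are definable in the real exponential field, which is o-minimal [22]. We therefore consider

$$K=\mathbf S^N_+\times K_1\times\dots\times K_p,\tag{15}$$

where $K_1,\dots,K_p\subset\mathbf R^4$ are closed convex cones definable in one o-minimal expansion of the real field. Formulations, slack sets, and error bounds are defined as in §2, with $K$ in place of $\mathbf S^N_+$. Facts (F1) and (F2) hold with "definable" in place of "semialgebraic" [6].

THEOREM 10. *Theorems 8 and 9 hold for formulations over cones of the form* (15). *The conclusions of Theorem 2 hold for these formulations when $n$ is larger than an absolute constant.*

*Proof.* Every face of $K$ is a product of faces. The proof of Lemma 1 therefore gives $C^{2d+1}$ maps $V,W_1,\dots,W_p$ on a ball $O$ such that

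$$f(x)=\|V(x)S^{1/2}\|^2+\sum_{j=1}^p\langle W_j(x),s_j\rangle\tag{16}$$

for every slack $(S,s_1,\dots,s_p)\in\mathcal S(f)$. Each term on the right is nonnegative.

Fix $j$. For $0\le i\le4$, let $E_i(x)\subset\mathbf R^4$ be the span of the partial derivatives of $W_j$ at $x$ of order at most $i$, and put $E_{-1}=\{0\}$. Shrink $O$ so that all these spaces, for all $j$, have constant dimension. The five inclusions $E_{-1}\subset E_0\subset\dots\subset E_4$ cannot all be strict. So $E_{i-1}=E_i$ for some $i\le4$. The derivatives of a local frame of $E_{i-1}$ then lie in $E_{i-1}$, and hence this space does not depend on $x$. It follows that

$$W_j(x)\in E_3(x')\qquad\text{for all }x,x'\in O.\tag{17}$$

Move the center of $O$ to the origin, and let $f$ be a quartic form. Each nonnegative term in (16) vanishes to order four at the origin. Thus $s_j\perp E_3(0)$, and (17) shows that $\langle W_j(x),s_j\rangle=0$ on $O$. So (4) holds for quartic forms. This is the only case of (4) used in §5, and the proofs given there apply unchanged.

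For the last assertion, apply Theorem 8(b) to the Gram formulation of $\Sigma_{2,4}$, with an added upper bound on the trace of the slack matrix. This is a bounded family of fixed size. Take the trace bound large enough to be inactive for the polynomials of Theorem 2 when $t$ is small. By (14) and the linearity of $\Psi$, inequality (6) for this family implies (6), with another $\delta$, for the given formulation. □
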